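\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Avg}{Avg}

\title{Learning to Control under Arbitrarily Varying Dynamics:\\ Only the Optimal Gain Matters}
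\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies dynamic regret in linear quadratic control with unknown, time-varying dynamics. Existing guarantees grow with the total variation $V$ of the system matrices. Han et al.\ state a bound $\tO(V^{1/3}T^{2/3})$ for the episodic problem, and the best known rate, due to Luo, Gupta and Kolar, is $\tO(\sqrt T+V^{2/5}T^{3/5})$. We show that no restriction on $V$ is needed. Given a stabilizing default controller and nondegenerate noise, our algorithm has regret $\tO(\sqrt T+\cP^{2/5}T^{3/5})$, where $\cP$ is the path length of the \emph{optimal feedback gains}. The dynamics, costs and noise laws may otherwise change arbitrarily at every step. The algorithm does not know $\cP$, and the bound holds for every episode length. It recovers the rate in terms of $V$, it is minimax optimal in $\cP$ and $T$ up to logarithms, and it can be $\tO(\sqrt T)$ when $V$ is linear in $T$. The algorithm never estimates the dynamics. It recovers a gain shared by many different systems from a sum-of-squares relaxation of their average cost. For fixed norm and conditioning bounds, its regret and running time are polynomial in the dimensions.
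\end{abstract}

\section{Introduction}

A controller for an unknown linear time-varying (LTV) system has to keep learning while it acts. The usual approach is to fit a model to recent data and to control that model. This works only if the plant stays nearly constant long enough to be identified. However, the controller needs only a feedback gain, and many changes of the plant leave the optimal gain unchanged. This paper determines the regret in terms of the changes of that gain.

For a time-invariant plant, the minimax regret of the unknown linear quadratic regulator (LQR) is $\widetilde\Theta(\sqrt T)$ \cite{SF,CCK}. If the plant is fixed and known, one can compete with a changing policy at a price depending on its path length \cite{BW}.

For unknown LTV systems, the known efficient methods pay for the motion of the plant (Table~\ref{tab}). Han et al.\ \cite{Han} combine optimism with restarts. Their Theorem~4.4 states the bound $\tO(V^{1/3}T^{2/3})$ when the restart period is tuned to the total variation $V$. Luo, Gupta and Kolar \cite{LGK} treat a single trajectory with nondegenerate noise and given stabilizing controllers. Without knowing $V$, they obtain the optimal rate $\tO(\sqrt T+V^{2/5}T^{3/5})$, and $\tO(\sqrt{ST})$ for dynamics with $S$ constant pieces. Recent work on nonlinear systems also places a variation budget on the model \cite{Iten}. In the nonstochastic setting, Minasyan et al.\ \cite{MGSH} pay for system variability when competing with convex policy classes. For state feedback, they give an inefficient algorithm with a nonparametric rate and prove that offline planning is NP-hard.

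In multi-armed bandits, it suffices to count changes of the best arm \cite{AGL,SK}. The analogue for control meets two obstacles. First, averaging systems that share an optimal gain can produce a system with a different optimal gain (Section~\ref{sec:ex}). Second, averaging their costs preserves the minimizer but gives a nonconvex problem, for which policy gradient guarantees such as \cite{WTMA} assume that the systems are close to one another. We therefore ask:

\medskip
\emph{Can an efficient algorithm attain optimal dynamic regret when only the optimal gain, and not the plant, varies slowly?}
\medskip

We prove that it can. Our main theorem bounds the regret by $\tO(\sqrt{ST}+\cE)$ whenever the optimal gains are within total squared distance $\cE$ of a gain schedule with $S$ constant pieces. This yields the rate $\tO(\sqrt T+\cP^{2/5}T^{3/5})$ in the path length $\cP$ of the gains. The main new step is a contraction argument. It shows that a low-degree moment relaxation locates a shared optimal gain, however far apart the systems are.

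The method uses several existing ideas. Moment relaxations are due to Lasserre and Parrilo \cite{Las,Par}, and we use them in the pseudo-expectation form of \cite{BS}. The refinement step is a version of policy search by dynamic programming \cite{PSDP}, and it exploits the quadratic convergence of LQR policy iteration \cite{Hewer}. Random tests at several time scales come from \cite{AGO,CLLW}. They were brought to LQR in \cite{LGK}, which also falls back on a stabilizer when the state is large.

\begin{table}[t]
\centering\small
\caption{Regret bounds for linear quadratic control, omitting dimension factors and logarithms.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
Ref. & Unknown plant & Measure of change & Measure known & Regret\\\hline
\cite{SF} & fixed & none & -- & $\sqrt T$\\
\cite{Han} & varying & variation $V$ of the plant & yes & $V^{1/3}T^{2/3}$\\
\cite{LGK} & varying & variation $V$ of the plant & no & $\sqrt T+V^{2/5}T^{3/5}$\\
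\cite{LGK} & varying & $S$ pieces of the plant & no & $\sqrt{ST}$\\\hline
Here & arbitrary variation & path length $\cP$ of the gain & no & $\sqrt T+\cP^{2/5}T^{3/5}$\\
Here & arbitrary variation & $S$ pieces of the gain, error $\cE$ & no & $\sqrt{ST}+\cE$\\\hline
\end{tabular}
\end{table}

\paragraph{Paper Structure.} Section~\ref{sec:set} defines the problem and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:main} states the results. Section~\ref{sec:an} derives the main theorem from four lemmas, and Section~\ref{sec:ex} works out examples. All remaining proofs are in the Appendix.

\section{Problem Setting}\label{sec:set}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_G^2=x^\top Gx$, and $\langle X,Y\rangle=\tr(X^\top Y)$. The parameters $\kappa,\beta$ are introduced below. The letter $C$ denotes a constant depending only on $\kappa$, and $\Lambda$ denotes a quantity of the form
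\[
(2nm)^{C\log\beta}(\log T)^{c}\qquad\text{with $c$ an absolute constant.}
\]
Both may change from line to line. Neither depends on the episode length.

\subsection{Problem Formulation}

There are $T\ge10$ steps, divided into episodes of length $H\ge2$. The case $H=T$ is a single trajectory. Let $h(t)\in[H]$ be the position of step $t$ in its episode, and call $t$ \emph{terminal} if $h(t)=H$. The state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and cost satisfy
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad c_t=x_t^\top Q_tx_t+u_t^\top R_tu_t .
\end{equation}
The sequence $\Theta_t=(A_t,B_t,Q_t,R_t)$ is fixed in advance and unknown. The learner observes only states and scalar costs. The total variation of the plant is $V=\sum_{t<T}\|\Theta_{t+1}-\Theta_t\|_F$.

Each episode begins at a fresh random state. To include resets in \eqref{eq:dyn}, we set $x_1=w_0$. At a terminal step we read $A_t$ and $B_t$ as zero and let $w_t$ be the next initial state. The symbol $\Theta_t$ keeps its original value, so resets do not count towards $V$. Write $A_t(K)=A_t+B_tK$.

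Starting from $P_{T+1}=I$, the Riccati recursion defines $G_t=R_t+B_t^\top P_{t+1}B_t$, the optimal gain $K_t^*=-G_t^{-1}B_t^\top P_{t+1}A_t$, and the matrix $P_t$ for which
\begin{equation}\label{eq:ric}
Q_t+K^\top R_tK+A_t(K)^\top P_{t+1}A_t(K)=P_t+(K-K_t^*)^\top G_t(K-K_t^*)\quad\text{for all }K.
\end{equation}

\begin{definition}[Dynamic regret]
Let $\mathcal F_k$ be the history up to and including the initial state of episode $k$. Let $J_k^*$ be the least expected cost of that episode, from that state, among all causal controllers that know the whole sequence $(\Theta_t)$. As in \cite{Han}, the dynamic regret is
\[
\cR=\sum_k\Big(\E\Big[\sum_{t\in\text{episode }k}c_t\,\Big|\,\mathcal F_k\Big]-J_k^*\Big).
\]
\end{definition}

The learner knows $T$, $H$, and numbers $\kappa,\beta\ge2$ for which the following hold.

\begin{assumption}\label{as:sys}
We have $\|A_t\|,\|B_t\|\le\kappa$, $\|[A_t,B_t]\|_F\le\beta$ and $\kappa^{-1}I\preceq Q_t,R_t\preceq\kappa I$. The learner is given \emph{default} gains with $\|K_t^0\|\le\kappa$ and
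\[
\|A_{t-1}(K^0_{t-1})\cdots A_s(K^0_s)\|\le\kappa(1-1/\kappa)^{t-s}\qquad(s<t).
\]
\end{assumption}

\begin{assumption}\label{as:noise}
The vectors $w_t$ are independent and, except for initial states, have mean zero. With $W_t=\E w_tw_t^\top$, they satisfy $\kappa^{-1}I\preceq W_t\preceq\kappa I$ and $\E\exp(\|w_t\|^2/(\kappa n))\le2$.
\end{assumption}

We may and do take $\beta\le2\kappa\sqrt n$. The systems of \cite{Han} satisfy Assumption~\ref{as:sys} with $K_t^0=0$ and $\beta=2$. The stabilizers of \cite{LGK} satisfy its product bound. After states and inputs are rescaled by a common factor, Assumption~\ref{as:noise} covers the noise in \cite{LGK} and in the experiments of \cite{Han}. Independence and the lower bound on $W_t$ are, however, not among the stated assumptions of \cite{Han}.

Completing the square gives
\[
c_t+\E\big[\|x_{t+1}\|_{P_{t+1}}^2\mid \text{history up to }u_t\big]=\|x_t\|_{P_t}^2+\|u_t-K_t^*x_t\|_{G_t}^2+\langle P_{t+1},W_t\rangle .
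\]
Summing over each episode yields the standard identity
\begin{equation}\label{eq:reg}
\cR=\sum_k\E[\cL_k\mid\mathcal F_k],\qquad \cL_k=\sum_{t\in\text{episode }k}\|u_t-K_t^*x_t\|_{G_t}^2 .
\end{equation}

Even for a fixed plant, $K_t^*$ changes near the end of every episode. The next definition avoids charging for this repeated pattern.

\begin{definition}[Path length of the gains]
For an integer $r\ge0$, let $t^-$ be the last step before $t$ with the same value of $\min\{H-h(\cdot),r\}$. Put
\[
\cP_r=\sum_t\|K_t^*-K^*_{t^-}\|_F ,
\]
omitting steps for which $t^-$ does not exist. Thus $\cP_0=\sum_{t<T}\|K^*_{t+1}-K^*_t\|_F$. In $\cP_r$, each of the last $r$ steps of an episode is compared with the same step of the previous episode. We set $\cP=\min_{0\le r\le L}\cP_r$, where $L=O(\log(nT))$ is specified in \eqref{eq:par}.
\end{definition}

\section{Algorithms}\label{sec:alg}

The controller stores a schedule of gains and normally applies it without exploration. At random times it runs an \emph{audit}, which estimates the schedule from scratch. It adopts the estimate only if the two disagree significantly.

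Put $\bar p=2\kappa^6$, $\Upsilon=\sqrt{\kappa\bar p}$, $\rho=1-1/(4\Upsilon^2)$ and $\cK=\{K\in\mathbb R^{m\times n}:\|K\|\le\Upsilon\}$. The tuning parameters are
\begin{equation}\label{eq:par}
\varepsilon=1/C_1,\qquad \ell=\lceil C_2\log\beta\rceil,\qquad X=C_3^{\ell}\sqrt{n\log(nT)},\qquad L=\lceil C_4\log(nT)\rceil .
\end{equation}
Here $C_1,\dots,C_4$ depend only on $\kappa$ and are chosen sufficiently large in this order. In particular $L\ge\ell$ and $\rho^L\le1/(TX)$. Generic constants $C$ do not depend on these four choices, except inside $\Lambda$. All projections are in the Frobenius norm.

The \emph{label} of step $t$ is $j(t)=\min\{H-h(t),L\}$. Let $\omega_j$ be the fraction of the steps of an episode that have label $j$. A \emph{schedule} is a tuple $\theta=(\theta_0,\dots,\theta_L)\in\cK^{L+1}$, which prescribes the gain $\theta_{j(t)}$ at step $t$. We use the seminorm $|\theta|^2=\sum_j\omega_j\|\theta_j\|_F^2$. Two gains in $\cK$, or two schedules, are at distance at most $d_\cK=2\Upsilon\sqrt n$.

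\subsection{Online Planning}\label{sec:plan}

\paragraph{Slots and experiments.} The \emph{slot} anchored at $t$ is the interval $[t-L,t+2L-1]$. Its \emph{position} $s\in[2L]$ is step $t+s-1$. An \emph{experiment} applies prescribed gains from $\cK$ at positions $s,\dots,s'$ and default gains elsewhere in the slot. Its response $Y$ is the total cost at positions $s,\dots,s'$, plus $\bar p$ times the squared norm of the state at position $s'+1$. If the state has norm above $X$ at one of the positions $s,\dots,s'$, the experiment is \emph{aborted}: default gains are used from that step on, and $Y=0$.

\paragraph{Estimating the average cost.} Let $\cV_q$ be the space of polynomials in $q$ matrices $K_1,\dots,K_q$ that have degree at most two in the entries of each matrix. Let $\mathbf e_1,\dots,\mathbf e_{nm}$ be the matrix units, and put
\[
\cD=\{0\}\cup\{\pm\mathbf e_a\}\cup\{\mathbf e_a+\mathbf e_{a'}:a<a'\}\subset\cK .
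\]
A quadratic $f$ is determined by arbitrary values on $\cD$. Its coefficients are
\[
f(0),\quad \tfrac{f(\mathbf e_a)-f(-\mathbf e_a)}2,\quad \tfrac{f(\mathbf e_a)+f(-\mathbf e_a)}2-f(0),\quad f(\mathbf e_a+\mathbf e_{a'})-f(\mathbf e_a)-f(\mathbf e_{a'})+f(0).
\]
Taking products gives a Lagrange basis $(\varphi_Z)_{Z\in\cD^q}$ of $\cV_q$, with $\varphi_Z(Z')=\mathbf 1\{Z=Z'\}$ and all coefficients in $[-1,1]$. In a batch of $N'$ slots, we draw independent uniform test gains $Z_i\in\cD^q$, observe the responses $Y_i$, and form
\begin{equation}\label{eq:Fhat}
\widehat F=\frac{|\cD|^q}{N'}\sum_{i=1}^{N'}Y_i\,\varphi_{Z_i}.
\end{equation}

\paragraph{The relaxation.} Call a polynomial \emph{multi-affine} if it is affine in each matrix separately. Let $\cM$ be the set of linear functionals $\mu$ on $\cV_\ell$ such that
\[
\mu(1)=1,\qquad \mu(p^2)\ge0\ \text{ for multi-affine }p,\qquad |\mu(p)|\le\Upsilon^{\deg p}\ \text{ for monomials }p .
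\]
We apply $\mu$ to matrices entrywise. Minimizing a linear function over $\cM$ is a semidefinite program. Algorithm~\ref{alg:est} uses it to obtain constant accuracy, and then refines the result by minimizing quadratics.

\begin{algorithm}[t]
\caption{Gain estimation from $N$ disjoint slots}\label{alg:est}
\begin{algorithmic}[1]
\STATE If $N<2L$, return $0$. Otherwise form $2L$ successive batches of $N'=\lfloor N/(2L)\rfloor$ slots.
\FOR{$s=1,\dots,L$ (coarse stage)}
\STATE In the next batch, apply test gains from $\cD^\ell$ at positions $s,\dots,s+\ell-1$. Form $\widehat F\in\cV_\ell$.
\STATE Find $\mu\in\cM$ minimizing $\mu(\widehat F)$ up to $1/N'$. Let $K_s^c$ be the projection of $\mu(K_1)$ onto $\cK$.
\ENDFOR
\FOR{$s=L,\dots,1$ (fine stage)}
\STATE In the next batch, apply a test gain from $\cD$ at position $s$, followed by $\widehat K_{s+1},\dots,\widehat K_L$. Form $\widehat F\in\cV_1$.
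\STATE Take the minimizer of $\widehat F$, or $0$ if $\widehat F$ is not strictly convex. Project it onto $\{K:\|K-K_s^c\|_F\le\varepsilon\}$ and then onto $\cK$. Call the result $\widehat K_s$.
\ENDFOR
\STATE Return $\widehat K_1$.
\end{algorithmic}
\end{algorithm}

\paragraph{Audits.} To audit an interval of length $\tau$, take successive subintervals $I_0,\dots,I_L$ of length $\lfloor\tau/(L+1)\rfloor$. For each $j$, consider the slots contained in $I_j$ whose anchor $t$ has label $j$. Keep those with the most frequent \emph{word} $(j(t),\dots,j(t+2L-1))$, and select disjoint ones greedily from left to right. These choices are deterministic. Run Algorithm~\ref{alg:est} on the selected slots and call its output $\widetilde\theta_j$. Default gains are used at all other steps. The audit returns the schedule $\widetilde\theta$.

\subsection{Policy Execution}

Lemma~\ref{lem:audit} provides a number $\Lambda_*\ge d_\cK^2$, of the form $\Lambda$, that describes the accuracy of audits. Put
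\[
\mathcal T=\{1,2,4,\dots\}\cap[1,\sqrt T],\qquad r_\tau=\sqrt{2\Lambda_*/\tau}.
\]
Algorithm~\ref{alg:main} is the controller. Its audit rate grows with the number $M$ of replacements made so far, which is how it adapts to the unknown amount of change. Since $M\le t-1$, we have $\gamma\le1$, so the probabilities in line~3 sum to at most one.

\begin{algorithm}[t]
\caption{Online control by gain audits}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $t=1$, $\theta=0$, $M=0$, $\mathit{rest}=0$.
\WHILE{$t\le T$}
\STATE Put $\gamma=\sqrt{(M+1)/T}$. Choose $\tau\in\mathcal T$ with probability $\gamma/(2\tau)$ each, and $\tau=0$ otherwise.
\IF{$\tau\ge1$ and $t+\tau-1\le T$}
\STATE Audit $[t,t+\tau-1]$ to obtain $\widetilde\theta$. Set $t\leftarrow t+\tau$ and $\mathit{rest}\leftarrow0$.
\STATE If $|\widetilde\theta-\theta|>3r_\tau$, set $\theta\leftarrow\widetilde\theta$ and $M\leftarrow M+1$ (a \emph{replacement}).
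\ELSE
\STATE If $\mathit{rest}=0$ and $\|x_t\|>X$, set $\mathit{rest}\leftarrow L$ (an \emph{alarm}).
\STATE If $\mathit{rest}>0$, play $K_t^0x_t$ and decrease $\mathit{rest}$ by one. Otherwise play $\theta_{j(t)}x_t$ (an \emph{ordinary} step). Set $t\leftarrow t+1$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
Algorithm~\ref{alg:main} can be implemented with $\Lambda T$ arithmetic operations.
\end{proposition}

\section{Main Results}\label{sec:main}

Assumptions~\ref{as:sys} and~\ref{as:noise} are in force. For a sequence of schedules $U=(U^1,\dots,U^T)$, define its number of pieces and its error by
\[
S(U)=1+\#\{t<T:U^{t+1}\ne U^t\},\qquad \cE(U)=\sum_{t=1}^T\|K_t^*-U^t_{j(t)}\|_F^2 .
\]

\begin{theorem}[Dynamic regret under arbitrary variation]\label{thm:main}
With probability at least $1-1/T$, and also in expectation, Algorithm~\ref{alg:main} satisfies
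\[
\cR\le\Lambda\min_U\Big(\sqrt{S(U)\,T}+\cE(U)\Big).
\]
\end{theorem}

The next two corollaries hold in the same two senses.

\begin{corollary}[Path length of the gains]\label{cor:path}
We have $\cR\le\Lambda\big(\sqrt T+\cP^{2/5}T^{3/5}\big)$.
\end{corollary}

\begin{corollary}[Variation of the plant]\label{cor:model}
We have $\cP\le C\sqrt n\,(LV+1/T)$, and hence
\[
\cR\le\Lambda\big(\sqrt T+\min\{\cP,V\}^{2/5}T^{3/5}\big).
\]
Moreover, $\cR\le\Lambda\big(\sqrt{ST}+\sum_t\|\Theta_t-\bar\Theta_t\|_F^2\big)$ for every sequence $(\bar\Theta_t)$ with $S$ constant pieces.
\end{corollary}

\begin{theorem}[Lower bound]\label{thm:low}
There is an absolute constant $c>0$ with the following property. For every $H\ge2$, every multiple $T\ge10$ of $H$, every $v\in[0,T]$ and every algorithm, there is a scalar instance with $\kappa=3$, $\beta=2$, $V\le v$ and $\cP\le C(Lv+1/T)$ on which
\[
\E\cR\ge c\big(\sqrt T+v^{2/5}T^{3/5}\big).
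\]
\end{theorem}

So Corollary~\ref{cor:path} is minimax optimal in $\cP$ and $T$ up to logarithms. For a single trajectory, the lower bound in terms of $V$ is due to \cite{LGK}. We include a proof, built on the type of instance used in \cite{CCK}, to cover all episode lengths.

\begin{remark}
For $T^{-1/2}\le V\le T$ we have $\sqrt T+V^{2/5}T^{3/5}\le2V^{1/3}T^{2/3}$, so Corollary~\ref{cor:model} improves the rate of \cite{Han} without knowing $V$. The exponents $2/5$ and $3/5$ already appear in \cite{LGK}, whose benchmark is the sum of the optimal average costs of the frozen systems. The advance over \cite{LGK} is that the variation of the plant is absent from Theorem~\ref{thm:main}. Section~\ref{sec:ex} gives instances where both earlier bounds are linear in $T$ and ours is $\tO(\sqrt T)$.
\end{remark}

\begin{remark}
For fixed $\kappa$ and $\beta$, as under the normalization $\|[A_t,B_t]\|_F\le1$ of \cite{Han}, the factor $\Lambda$ is polynomial in $n$, $m$ and $\log T$. With operator norm bounds alone, it is quasi-polynomial in $nm$. Its degree depends on $\kappa$, and we do not match the dimension factor $n^2m^2$ of \cite{LGK}.
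\end{remark}

\section{Analysis}\label{sec:an}

We first reduce to bounded noise.

\begin{proposition}\label{prop:trunc}
There are independent vectors $w_t'$, of mean zero except for initial states, with
\[
\|w_t'\|\le b:=C\sqrt{n\log(nT)},\qquad (2\kappa)^{-1}I\preceq\E w_t'w_t'^\top\preceq2\kappa I,
\]
such that $w_t'=w_t$ for all $0\le t<T$ with probability at least $1-T^{-9}$.
\end{proposition}

The matrices $P_t,G_t,K_t^*$ do not depend on the noise. The four lemmas below concern a run of Algorithm~\ref{alg:main} driven by $(w'_t)$. In their proofs we drop the primes.

\subsection{Analysis of the Audits}\label{sec:anaud}

\begin{lemma}\label{lem:est}
Suppose that Algorithm~\ref{alg:est} is called on slots anchored at $t_1,\dots,t_N$. Fix $U_1,\dots,U_{2L}\in\cK$ and put $E_i=\sum_{s=1}^{2L}\|K^*_{t_i+s-1}-U_s\|_F^2$. Conditionally on the history before the first slot, with probability at least $1-T^{-10}/(L+1)$, the output $\widehat K$ satisfies
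\[
\|\widehat K-U_1\|_F^2\le\frac{\Lambda}{N+1}\Big(1+\sum_{i=1}^NE_i\Big).
\]
\end{lemma}

\begin{remark}
The systems in different slots need not resemble one another. In the proof, we compare the solution of the semidefinite program with the functional obtained by substituting the $U_s$ for its first few gains. This shows that the excess cost accumulated up to a position is at most a constant times the contribution of that position, plus a small error. The excess therefore decays geometrically towards the first position. There is no conflict with the hardness result of \cite{MGSH}, because we need to find a gain only when it is nearly optimal for most of the systems individually.
\end{remark}

\begin{lemma}\label{lem:audit}
There is a number $\Lambda_*\ge d_\cK^2$ of the form $\Lambda$ with the following property. Fix an interval $I$ and a schedule $U$. Conditionally on the history before $I$, with probability at least $1-T^{-10}$, an audit of $I$ satisfies
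\[
|\widetilde\theta-U|^2\le\frac{\Lambda_*}{|I|}\Big(1+\sum_{t\in I}\|K_t^*-U_{j(t)}\|_F^2\Big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:est}.

\subsection{Analysis of Dynamic Regret}\label{sec:anreg}

Let $\theta^t$ be the schedule stored at step $t$, and let $N_{\rm aud}$ be the number of steps spent in audits. Put
\[
\cL=\sum_k\cL_k,\qquad \Psi=N_{\rm aud}+\sum_{t=1}^T\|\theta^t_{j(t)}-K_t^*\|_F^2 .
\]
The stored gains need not stabilize the plant. The next lemma charges any instability to their error.

\begin{lemma}\label{lem:loss}
On every run, $\cL\le\Lambda\Psi$.
\end{lemma}

\begin{lemma}\label{lem:track}
For each fixed sequence $U$, we have $\Psi\le\Lambda\big(\sqrt{S(U)T}+\cE(U)\big)$ with probability at least $1-2T^{-9}$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:track}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a minimizing $U$, which is deterministic. Combine Lemmas~\ref{lem:loss} and~\ref{lem:track} with Proposition~\ref{prop:trunc}. Under the original noise, $\Pr(\cL>y)\le T^{-8}$ for some $y=\Lambda(\sqrt{S(U)T}+\cE(U))$.

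Lemma~\ref{lem:state}(a) gives $\cL\le CT(X^2+\max_t\|w_t\|^2)$, so $\E\cL^2\le\Lambda T^3$. By the Cauchy--Schwarz inequality,
\[
\E\sum_k(\cL_k-y)_+\le\E\big[\cL\,\mathbf 1\{\cL>y\}\big]\le\Lambda T^{-2}.
\]
In particular $\E\cR=\E\cL\le y+\Lambda$.

For the high-probability bound, split $\cL_k=\min\{\cL_k,y\}+(\cL_k-y)_+$ in \eqref{eq:reg}. By Markov's inequality, $\sum_k\E[(\cL_k-y)_+\mid\mathcal F_k]\le\Lambda$ except with probability $T^{-2}$. By Lemma~\ref{lem:cher},
\[
\sum_k\E[\min\{\cL_k,y\}\mid\mathcal F_k]\le2\cL+20y\log T
\]
except with probability $T^{-10}$. Since $T^{-2}+T^{-8}+T^{-10}\le1/T$, the theorem follows.
\end{proof}

The corollaries are proved in Appendix~\ref{app:cor}, and Theorem~\ref{thm:low} in Appendix~\ref{app:low}.

\section{Examples}\label{sec:ex}

We compare the guarantees on three families of systems satisfying our assumptions. The comparisons are analytic.

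\paragraph{Frequently switching system.} Let $n=m=1$ and $Q_t=R_t=1$. Fix an unknown $g\in(0,1/10]$ and an arbitrary sequence $B_t\in[1/4,1/2]$. Going backwards in time, put
\[
A_t=g\Big(B_t+\frac1{B_tP_{t+1}}\Big).
\]
Since $P_{t+1}\ge1$, we have $0<A_t\le0.425$, and $K_t^*=-g$ at every nonterminal step. Thus $\cP_1=0$ and $\cR=\tO(\sqrt T)$. If $B_t$ switches frequently, $V$ is of order $T$, and the bounds of \cite{Han,LGK} are linear.

Controlling the average model also fails here. Take $H=2$, with $B_t$ alternating between $1/4$ and $1/2$ from one episode to the next. The average first-step model is $(A,B)=(27g/8,\,3/8)$. Its optimal gain is $-81g/73$, and by \eqref{eq:reg} this gain has regret $\Omega(g^2T)$.

\paragraph{System with irrelevant modes.} Let $Q_t=I$ and $R_t=I$. In a fixed but unknown orthonormal basis, let
\[
A_t=\begin{bmatrix}A'&0\\0&A_t''\end{bmatrix},\qquad B_t=\begin{bmatrix}B'\\0\end{bmatrix},
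\]
where $A_t''$ is arbitrary with $\|A_t''\|\le1/2$. The Riccati matrices are block diagonal, so the optimal gains are those of the fixed system with $A''_t=0$. The minimum in Theorem~\ref{thm:main} depends only on the gains. It is therefore $\tO(\sqrt T)$, by the proof of Corollary~\ref{cor:model}.

\paragraph{System with fast small fluctuations.} Suppose only that $\|\Theta_t-\bar\Theta\|_F\le a$ for an unknown $\bar\Theta$. Then $V$ can be of order $aT$, in which case $V^{2/5}T^{3/5}$ is of order $a^{2/5}T$. Corollary~\ref{cor:model} gives $\tO(\sqrt T+a^2T)$. At $a=T^{-1/4}$, the guarantee improves from $T^{9/10}$ to $\sqrt T$.

\section{Conclusion and Future Work}

With a stabilizing default controller and nondegenerate noise, the optimal dynamic regret rate for unknown LTV systems can be attained under a budget on the optimal gains alone. The budget need not be known, and the plant need not be identifiable. Two questions remain open. The first is whether the regret and running time can be polynomial in the dimensions with a degree independent of $\kappa$ and $\beta$. The second is whether the lower bound on the noise covariance can be removed.

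\appendix

\section{Boundedness and Proofs of Propositions~\ref{prop:time} and~\ref{prop:trunc}}

\begin{lemma}\label{lem:ric}
(a) We have $\kappa^{-1}I\preceq P_t\preceq\bar pI$, $\ \kappa^{-1}I\preceq G_t\preceq CI$ and $K_t^*\in\cK$.

(b) If $\|K_r-K_r^*\|\le3\varepsilon$ for $s\le r<t$, then $\|A_{t-1}(K_{t-1})\cdots A_s(K_s)\|\le\Upsilon\rho^{t-s}$. The default gains satisfy the same product bound.
\end{lemma}

\begin{proof}
The optimal noiseless cost $\|x\|_{P_t}^2$ is at most the cost of the default gains, which is at most
\[
(\kappa+\kappa^3)\kappa^2\sum_{i\ge0}(1-1/\kappa)^{2i}\|x\|^2\le\bar p\|x\|^2 .
\]
Also, \eqref{eq:ric} at $K_t^*$ gives $P_t\succeq Q_t+K_t^{*\top}R_tK_t^*$. Part (a) follows.

The same identity gives $A_t(K_t^*)^\top P_{t+1}A_t(K_t^*)\preceq P_t-Q_t\preceq(1-\Upsilon^{-2})P_t$. Hence, if $\varepsilon\le1/(12\kappa\Upsilon^3)$,
\[
\|A_r(K_r)x\|_{P_{r+1}}\le\Big(1-\frac1{2\Upsilon^2}+3\varepsilon\kappa\Upsilon\Big)\|x\|_{P_r}\le\rho\|x\|_{P_r}.
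\]
Iterate and use (a). For the default gains, note that $\kappa\le\Upsilon$ and $1-1/\kappa\le\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Put $\delta=T^{-10}/(4\kappa)$. By Assumption~\ref{as:noise}, we can choose the constant in $b$ so that $b\ge1$ and $\E[(1+\|w_t\|^2)\mathbf 1\{\|w_t\|>b\}]\le\delta$. Let $\bar w_t=w_t\mathbf 1\{\|w_t\|\le b\}$.

For an initial state take $w_t'=\bar w_t$. Otherwise $\|\E\bar w_t\|\le\delta$. Using an independent coin, let $w_t'=\bar w_t$ with probability $1-\delta$, and let $w'_t=-(1-\delta)\E\bar w_t/\delta$ with probability $\delta$. The latter vector has norm at most one, and $\E w_t'=0$.

In both cases the second moment lies between $(1-\delta)(\kappa^{-1}-\delta)I$ and $(\kappa+\delta)I$, and $\Pr(w_t'\ne w_t)\le2\delta$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:state}
(a) For any noise sequence, Algorithm~\ref{alg:main} satisfies $\|x_t\|,\|u_t\|\le C(X+\max_s\|w_s\|)$.

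(b) Under the bounded noise, suppose that default gains are prescribed on $[s,t-1]$, where $t-s\ge L$. Then $\|x_t\|\le Cb$, and the second moment of $x_t$, given the history up to $x_s$, lies between $C^{-1}I$ and $CI$.
\end{lemma}

\begin{proof}
A gain other than the default is used only when $\|x_t\|\le X$, and it belongs to $\cK$. Hence $\|u_t-K_t^0x_t\|\le CX$. Unrolling the default closed loop proves (a).

In (b), the contribution of $x_s$ to $x_t$ has norm at most $\Upsilon\rho^LCX\le C$, and that of the noise has norm at most $Cb$. The second moments obey $\Sigma_{r+1}=A_r(K_r^0)\Sigma_rA_r(K_r^0)^\top+W_r$. There is no cross term, because either $\E w_r=0$ or $A_r(K^0_r)=0$. The last step gives the lower bound, and unrolling gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The space $\cV_\ell$ has dimension $|\cD|^\ell\le\Lambda$. The set $\cM$ is described by box constraints and one positive semidefinite moment matrix, indexed by multi-affine monomials. It lies in a ball of radius $\Lambda$.

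For the uniform distribution on $[-1,1]^{\ell nm}$, this matrix is diagonal with entries at least $3^{-\ell}$. Each box constraint on a nonconstant monomial has slack at least one. So $\cM$ contains a ball of radius $1/\Lambda$ in the hyperplane $\mu(1)=1$. The ellipsoid method therefore reaches accuracy $1/N'\ge1/T$ in $\Lambda$ operations when the responses are at most $CLX^2$. We may cap the responses at this value, since by Lemma~\ref{lem:state} the cap is never active under the bounded noise.

There are at most $T$ audits, and each solves at most $L(L+1)$ programs. All other computations are linear algebra in dimension at most $\Lambda$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:est} and~\ref{lem:audit} in Section~\ref{sec:anaud}}\label{app:est}

\subsection{Proof of Lemma~\ref{lem:est}}

The error is always at most $d_\cK$, so the claim is trivial if $N<2L$. Otherwise put
\[
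\eta^2=\frac{1+\sum_{i=1}^NE_i}{N'} .
\]
Since $N+1\le4LN'$, it suffices to prove $\|\widehat K_1-U_1\|_F\le\Lambda\eta$. Using the bound $d_\cK$ again, we may assume that $\eta$ is smaller than any prescribed quantity of the form $1/\Lambda$. We write $\Avg$ for the average over the slots of a batch. In every batch, $\Avg E_i\le\eta^2$ and $\Avg\sqrt{E_i}\le\eta$.

\paragraph{Step 1: concentration.} For slot $i$, let $F_i\in\cV_q$ be the polynomial whose value at $Z\in\cD^q$ is the expected response to $Z$, given the history at the start of the slot. Here $q=\ell$ in the coarse stage and $q=1$ in the fine stage. The conditional mean of $|\cD|^qY_i\varphi_{Z_i}$ is $F_i$. By Lemma~\ref{lem:state}, $0\le Y_i\le CLX^2$, so both polynomials have coefficients bounded by $\Lambda$.

Apply Lemma~\ref{lem:az} to each coefficient in each batch. With probability at least $1-T^{-10}/(L+1)$, in all $2L$ batches,
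\begin{equation}\label{eq:conc}
\text{every coefficient of }\widehat F-\Avg F_i\text{ has absolute value at most }\Lambda/\sqrt{N'}\le\Lambda\eta .
\end{equation}
We work on this event from now on.

\paragraph{Step 2: the expected response.} Fix a slot and index its matrices by position. For gains $K_s,\dots,K_{s'}$, define
\begin{equation}\label{eq:Delta}
\Delta_{s'+1}=\bar pI-P_{s'+1}\succeq0,\qquad
\Delta_r=(K_r-K_r^*)^\top G_r(K_r-K_r^*)+A_r(K_r)^\top\Delta_{r+1}A_r(K_r).
\end{equation}
By \eqref{eq:ric}, $P_r+\Delta_r$ is the cost-to-go matrix of these gains with terminal matrix $\bar pI$. If no abort is possible, the expected response is therefore
\begin{equation}\label{eq:resp}
\sum_{r=s}^{s'+1}\langle\Omega_r,P_r\rangle+\sum_{r=s}^{s'+1}\langle\Omega_r,\Delta_r\rangle .
\end{equation}
Here $\Omega_s$ is the conditional second moment of the state at position $s$, and $\Omega_r=W_{r-1}$ for $r>s$. These matrices do not depend on the gains $K_r$. By Lemma~\ref{lem:state}(b), $C^{-1}I\preceq\Omega_r\preceq CI$.

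\paragraph{Step 3: the coarse stage.} We claim that $\|K_s^c-U_s\|_F\le\varepsilon$ for all $s\in[L]$. Fix $s$, and renumber positions $s,\dots,s+\ell$, together with the corresponding $U$'s, as $1,\dots,\ell+1$. We suppress the slot index on $K_r^*$, $\Omega_r$ and $\Delta_r$.

The state has norm at most $Cb$ at position $1$, and hence at most $C^{\ell+1}b\le X$ during the experiment. So no abort occurs. The polynomial \eqref{eq:resp} belongs to $\cV_\ell$ and agrees with $F_i$ on $\cD^\ell$, so it equals $F_i$.

By backward induction in \eqref{eq:Delta}, $\Delta_r=\Xi_r^\top\Xi_r$ for a matrix $\Xi_r$ whose entries are multi-affine in $K_r,\dots,K_\ell$. Thus $\mu(\Delta_r)\succeq0$ for the computed $\mu\in\cM$. Define
\[
a_r=\Avg\langle\Omega_r,\mu(\Delta_r)\rangle\ge0,\qquad y_r=a_1+\dots+a_r .
\]

Fix $2\le r\le\ell+1$. For $\Gamma\in\cK^{r-1}$, put
\[
\mu^\Gamma(p)=\mu\big(p(\Gamma_1,\dots,\Gamma_{r-1},K_r,\dots,K_\ell)\big).
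\]
Substitution preserves multi-affinity, and the entries of $\Gamma$ lie in $[-\Upsilon,\Upsilon]$. Hence $\mu^\Gamma\in\cM$. Moreover, $\Gamma\mapsto\mu^\Gamma(F_i)$ is a polynomial of degree at most $2\ell$ with at most $\Lambda$ coefficients, each bounded by $\Lambda$. It is therefore $\Lambda$-Lipschitz on $\cK^{r-1}$. Near-optimality of $\mu$ and \eqref{eq:conc}, followed by this Lipschitz bound, give
\begin{equation}\label{eq:sub}
\Avg\mu(F_i)\le\Avg\mu^{(U_1,\dots,U_{r-1})}(F_i)+\Lambda\eta\le\Avg\mu^{(K_1^*,\dots,K_{r-1}^*)}(F_i)+\xi ,
\end{equation}
where $\xi=\Lambda\eta$ does not depend on $r$. In the last expression, each slot uses its own optimal gains.

This substitution leaves $\Delta_r,\dots,\Delta_{\ell+1}$ unchanged. For $k<r$, it turns \eqref{eq:Delta} into $\Delta_k=A_k(K_k^*)^\top\Delta_{k+1}A_k(K_k^*)$. Define
\[
\Sigma_1^*=\Omega_1,\qquad \Sigma^*_{k+1}=A_k(K_k^*)\Sigma_k^*A_k(K_k^*)^\top+\Omega_{k+1}.
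\]
After the substitution, $\sum_{k\le r}\langle\Omega_k,\Delta_k\rangle=\langle\Sigma_r^*,\Delta_r\rangle$. Cancelling the terms common to both sides of \eqref{eq:sub} gives
\begin{equation}\label{eq:key}
y_r\le\Avg\langle\Sigma_r^*,\mu(\Delta_r)\rangle+\xi .
\end{equation}

By Lemma~\ref{lem:ric}(b), $\Sigma_r^*\preceq CI$. So $\Sigma^*_r\preceq C_0\Omega_r$ for a constant $C_0>1$ depending only on $\kappa$. Thus \eqref{eq:key} implies $y_r\le C_0(y_r-y_{r-1})+\xi$, that is,
\begin{equation}\label{eq:contr}
y_{r-1}-\xi\le(1-1/C_0)(y_r-\xi).
\end{equation}
For $r=\ell+1$, we instead subtract $a_{\ell+1}$ from both sides of \eqref{eq:key}. Since $\|A_\ell(K_\ell^*)\|_F\le C\beta$ and $\Delta_{\ell+1}\preceq\bar pI$, this gives
\[
y_\ell-\xi\le\Avg\big\langle A_\ell(K_\ell^*)\Sigma_\ell^*A_\ell(K_\ell^*)^\top,\Delta_{\ell+1}\big\rangle\le C\beta^2 .
\]
Iterating \eqref{eq:contr}, we obtain $a_1\le\xi+C\beta^2(1-1/C_0)^{\ell-1}$.

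For affine $p$ we have $\mu(p^2)\ge\mu(p)^2$, because $\mu((p-\mu(p))^2)\ge0$. Together with \eqref{eq:Delta}, this shows that in every slot
\[
\tr\mu(\Delta_1)\ge\mu\big(\|G_1^{1/2}(K_1-K_1^*)\|_F^2\big)\ge\kappa^{-1}\|\mu(K_1)-K_1^*\|_F^2 .
\]
Consequently
\[
\|\mu(K_1)-U_1\|_F^2\le Ca_1+2\eta^2\le C\beta^2(1-1/C_0)^{\ell-1}+\Lambda\eta .
\]
The first term is at most $\varepsilon^2/2$ when $C_2$ is large. The second is at most $\varepsilon^2/2$ by the smallness of $\eta$. Projection onto $\cK$ does not increase the distance to $U_1$, which proves the claim.

\paragraph{Step 4: the fine stage.} Return to the original numbering and put $d_s=\|\widehat K_s-U_s\|_F$. By Step~3, both sets used for projection in the fine stage contain $U_s$. So these projections do not increase the distance to $U_s$, and $d_s\le2\varepsilon$.

Consider the batch for position $s$. Call a slot \emph{good} if $E_i\le\varepsilon^2$. The fraction of slots that are not good is at most $\eta^2/\varepsilon^2\le1/2$. In a good slot, $\|\widehat K_r-K_r^*\|\le3\varepsilon$ for $s<r\le L$. By Lemmas~\ref{lem:ric}(b) and~\ref{lem:state}(b), the state norm stays below $Cb\le X$, so no abort occurs. By \eqref{eq:resp},
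\[
F_i(K)=\text{const}+\big\langle\Omega_s,\,(K-K_s^*)^\top G_s(K-K_s^*)+A_s(K)^\top\Delta_{s+1}A_s(K)\big\rangle ,
\]
where $\Delta_{s+1}\succeq0$ is evaluated at $\widehat K_{s+1},\dots,\widehat K_L$. The Hessian of $F_i$ is at least $C^{-1}I$, and
\[
\nabla F_i(U_s)=2\big[G_s(U_s-K_s^*)+B_s^\top\Delta_{s+1}A_s(U_s)\big]\Omega_s .
\]
Unrolling \eqref{eq:Delta} and using Lemma~\ref{lem:ric}(b) gives
\[
\|\Delta_{s+1}\|_F\le\tr\Delta_{s+1}\le C\sum_{r=s+1}^L\rho^{2(r-s)}\|\widehat K_r-K_r^*\|_F^2+Cn\rho^{2(L-s)}.
\]
Now $\|\widehat K_r-K_r^*\|_F^2\le4\varepsilon d_r+2\|U_r-K_r^*\|_F^2$ and $E_i\le\sqrt{E_i}$. Hence, in a good slot,
\[
\|\nabla F_i(U_s)\|_F\le C\sqrt{E_i}+C\varepsilon\sum_{r=s+1}^L\rho^{2(r-s)}d_r+Cn\rho^{2(L-s)}.
\]

By \eqref{eq:conc} and the bound on the fraction of other slots, the coefficients of $\widehat F-\frac1{N'}\sum_{i\text{ good}}F_i$ are at most $\Lambda\eta$. As $\eta$ is small, $\widehat F$ also has Hessian at least $C^{-1}I$. Its minimizer is then within $C\|\nabla\widehat F(U_s)\|_F$ of $U_s$. So there are $\xi'=\Lambda\eta$ and a constant $C'$, independent of $\varepsilon$, such that
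\[
d_s\le\xi'+C'n\rho^{2(L-s)}+C'\varepsilon\sum_{r=s+1}^L\rho^{2(r-s)}d_r\qquad(s\in[L]).
\]

Choose $C_1$ so that $C'\varepsilon\le(1-\rho)/2$. We show by backward induction that $d_s\le2(\xi'+C'n\rho^{L-s})$. If this holds for all $r>s$, then the last sum is at most $2(\xi'+C'n\rho^{L-s})/(1-\rho)$, and the bound for $s$ follows. Finally, $\rho^L\le1/T\le\eta$, so $d_1\le\Lambda\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:audit}}

Each label $j<L$ that occurs at all occurs exactly once in every $H$ consecutive steps. All other steps have label $L$. Hence, for every interval $I'$ and every $j$,
\begin{equation}\label{eq:count}
\big|\#\{t\in I':j(t)=j\}-\omega_j|I'|\big|\le L .
\end{equation}
Let $\tau=|I|$ and $\tau'=\lfloor\tau/(L+1)\rfloor$. By \eqref{eq:count}, $I_j$ contains at least $\omega_j\tau'-4L$ slots whose anchor has label $j$.

For $j<L$, these slots all have the same word. For $j=L$, the word is determined by $\min\{H-h(t),3L-1\}$, so there are at most $2L$ words. Greedy selection retains at least a fraction $1/(3L)$ of the slots with the chosen word. The number $N_j$ of selected slots thus satisfies $\omega_j\tau'\le6L^2N_j+4L$. Since $\tau\le2L(\tau'+1)$, we get $\omega_j\tau\le12L^3(N_j+1)$.

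Let $(j_1,\dots,j_{2L})$ be the chosen word, so that $j_1=j$. Apply Lemma~\ref{lem:est} with the gains $U_{j_1},\dots,U_{j_{2L}}$, or use the bound $d_\cK$ if $N_j=0$. As the slots are disjoint,
\[
\omega_j\|\widetilde\theta_j-U_j\|_F^2\le\frac{\Lambda}{\tau}\Big(1+\sum_{t\in I_j}\|K_t^*-U_{j(t)}\|_F^2\Big).
\]
Take a union bound and sum over the $L+1$ labels. The resulting factor does not depend on the thresholds $r_\tau$, so the definition of $\Lambda_*$ is not circular. \qed

\section{Proofs of Lemmas~\ref{lem:loss} and~\ref{lem:track} in Section~\ref{sec:anreg}}\label{app:track}

\subsection{Proof of Lemma~\ref{lem:loss}}

Put $D_t=\theta^t_{j(t)}-K_t^*$. An ordinary step contributes at most $CX^2\|D_t\|_F^2$ to $\cL$. By Lemma~\ref{lem:state}(a), any other step contributes at most $CX^2$. Each alarm causes at most $L$ steps of rest. It therefore suffices to show that there are at most $C\Psi$ alarms.

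For an alarm at $t$, let $[t_0,t-1]$ be the maximal, possibly empty, run of ordinary steps immediately before it. Different alarms have disjoint runs. At most $N_{\rm aud}$ alarms have a run that directly follows an audit. For every other alarm, either $t_0=1$ or $t_0$ follows a complete rest. In both cases $\|x_{t_0}\|\le Cb$.

During the run, $x_{s+1}=A_s(K_s^*)x_s+B_sD_sx_s+w_s$ and $\|x_s\|\le X$. Lemma~\ref{lem:ric}(b) and the Cauchy--Schwarz inequality give
\[
X<\|x_t\|\le Cb+CX\Big(\sum_{s=t_0}^{t-1}\|D_s\|_F^2\Big)^{1/2}.
\]
For large $C_3$, the first term is at most $X/2$, so the sum is at least $1/C$. Hence there are at most $C\sum_s\|D_s\|_F^2$ such alarms. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

Write $S=S(U)$, $\cE=\cE(U)$ and $J=\lceil\log_2T\rceil+1\ge|\mathcal T|$. A \emph{round} is one pass through the loop of Algorithm~\ref{alg:main}. We apply Lemma~\ref{lem:cher} to the sequence of rounds, padded with zeros to length $T$. Let $M$ be the final number of replacements and put $\bar\gamma=\sqrt{(M+1)/T}$. Then $\gamma\le\bar\gamma$ in every round.

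With $U^{T+1}=U^T$, put
\[
\nu_s=\|K_s^*-U^s_{j(s)}\|_F^2+\mathbf 1\{U^{s+1}\ne U^s\}.
\]
Consider pairs $(t,\tau)$ with $\tau\in\mathcal T$ and $t+\tau-1\le T$. Call such a pair, and the corresponding audit, \emph{regular} if $\sum_{s=t}^{t+\tau-1}\nu_s<1$, and \emph{irregular} otherwise. Each step lies in at most $\tau$ intervals of length $\tau$. Therefore
\begin{equation}\label{eq:irr}
\sum_{(t,\tau)\text{ irregular}}\frac1\tau\le\sum_{(t,\tau)}\frac1\tau\sum_{s=t}^{t+\tau-1}\nu_s\le J(\cE+S).
\end{equation}
For a regular pair, $U^t=\dots=U^{t+\tau}$. By Lemma~\ref{lem:audit}, except with probability $T^{-9}$, every regular audit that is run satisfies
\begin{equation}\label{eq:acc}
|\widetilde\theta-U^t|\le r_\tau .
\end{equation}
We assume this, together with the conclusions of three applications of Lemma~\ref{lem:cher} below. The total failure probability is at most $T^{-9}+3T^{-10}\le2T^{-9}$.

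\paragraph{Step 1: the number of replacements.} Let $M'$ be the number of irregular audits that are run. By Lemma~\ref{lem:cher} and \eqref{eq:irr},
\[
M'\le\bar\gamma J(\cE+S)+10\log T .
\]
Put $z_t=|\theta^t-U^t|\le d_\cK$. This quantity changes only at a switch of $U$, at a replacement by an irregular audit, or at a replacement by a regular audit.

In the third case, \eqref{eq:acc} and $|\widetilde\theta-\theta^t|>3r_\tau$ imply $z_t>2r_\tau\ge d_\cK T^{-1/4}$. The new value is at most $r_\tau<z_t/2$. So at most $J$ such replacements can occur without an intervening event of the first two kinds. It follows that $M\le M'+J(S+M')$, and hence
\[
M+1\le\Lambda S+\Lambda(\cE+S)\sqrt{(M+1)/T}.
\]
Solving this quadratic inequality and using $S\le\sqrt{ST}$ gives
\begin{equation}\label{eq:M}
\sqrt{(M+1)T}\le\Lambda\big(\sqrt{ST}+\cE\big).
\end{equation}

\paragraph{Step 2: the time spent in audits.} A round contains at most $\sqrt T$ audit steps, and their conditional expected number is at most $J\gamma/2$. By Lemma~\ref{lem:cher},
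\begin{equation}\label{eq:Naud}
N_{\rm aud}\le J\sqrt{(M+1)T}+10\sqrt T\log T .
\end{equation}

\paragraph{Step 3: the tracking error.} We bound $\sum_tz_t^2$. Steps inside audits contribute at most $d_\cK^2N_{\rm aud}$. Every other step starts a round. Let $\tau_{\max}=\max\mathcal T>\sqrt T/2$. Steps with $z_t\le4r_{\tau_{\max}}$ contribute at most $64\Lambda_*\sqrt T$ in total. Steps with $t+\tau_{\max}-1>T$ contribute at most $d_\cK^2\sqrt T$.

Now consider any round whose starting time satisfies $z_t>4r_{\tau_{\max}}$ and $t+\tau_{\max}-1\le T$. Let $\tau(t)$ be the smallest $\tau\in\mathcal T$ with $z_t>4r_\tau$. Since $4r_1>d_\cK$, we have $\tau(t)\ge2$, and so
\[
z_t^2\le16\,r_{\tau(t)/2}^2=64\Lambda_*/\tau(t).
\]
By \eqref{eq:irr}, the rounds for which $(t,\tau(t))$ is irregular contribute at most $64\Lambda_*J(\cE+S)$.

Call the round \emph{active} if $(t,\tau(t))$ is regular. This property is determined before the round's random draw. Let $Y=1/\gamma$ if the round is active and draws $\tau(t)$, and let $Y=0$ otherwise. Then $Y\le\sqrt T$, and in an active round its conditional mean is $1/(2\tau(t))$.

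If $Y>0$, then \eqref{eq:acc} gives $|\widetilde\theta-\theta^t|>3r_{\tau(t)}$, so a replacement occurs. The $i$th replacement happens in a round with $\gamma=\sqrt{i/T}$. Hence the sum of the $Y$'s is at most $\sum_{i=1}^M\sqrt{T/i}\le2\sqrt{MT}$. By Lemma~\ref{lem:cher},
\[
\sum_{\text{active rounds}}\frac1{\tau(t)}\le8\sqrt{MT}+40\sqrt T\log T .
\]
Combining these estimates with \eqref{eq:M} and \eqref{eq:Naud} gives $\sum_tz_t^2\le\Lambda(\sqrt{ST}+\cE)$.

\paragraph{Step 4: from schedules to gains.} The horizon splits into at most $S+M$ intervals on which both $\theta^t$ and $U^t$ are constant. Applying \eqref{eq:count} on each of them gives
\[
\sum_t\|\theta^t_{j(t)}-K_t^*\|_F^2\le2\cE+2\sum_tz_t^2+2L(L+1)d_\cK^2(S+M).
\]
Since $M\le\sqrt{(M+1)T}$, the lemma follows from Step~3, \eqref{eq:M} and \eqref{eq:Naud}. \qed

\section{Proofs of Corollaries~\ref{cor:path} and~\ref{cor:model} in Section~\ref{sec:main}}\label{app:cor}

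\begin{proof}[Proof of Corollary~\ref{cor:path}]
Choose $r\le L$ with $\cP_r=\cP$, and put $S=\max\{1,\lceil\cP^{4/5}T^{1/5}\rceil\}$. Let $v_t$ be the partial sum, up to step $t$, of the series defining $\cP_r$. Group the steps by the value of $\max\{1,\lceil Sv_t/\cP\rceil\}$, using one group if $\cP=0$. This gives at most $S$ intervals. Within one interval, two steps with the same value of $\min\{j(t),r\}$ have optimal gains at distance at most $\cP/S$.

On each interval, let $U_j$ be the optimal gain at its first step with $\min\{j(t),r\}=\min\{j,r\}$, or zero if there is no such step. Then
\[
\cE(U)\le T\cP^2/S^2\le\cP^{2/5}T^{3/5},\qquad \sqrt{S(U)T}\le\sqrt T+\cP^{2/5}T^{3/5}.
\]
Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{lemma}\label{lem:sens}
If $j(t)=j(t')=j$, then
\[
\|K_t^*-K_{t'}^*\|_F\le C\sqrt n\Big(\sum_{i=0}^{j}\rho^{2i}\|\Theta_{t+i}-\Theta_{t'+i}\|_F+T^{-2}\Big).
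\]
\end{lemma}

\begin{proof}
For $j=0$ both gains vanish, so let $j\ge1$. For nonterminal steps $s,s'$, use \eqref{eq:ric} at both steps with $K=K_{s'}^*$. All matrices involved are bounded, so
\[
P_s-P_{s'}\preceq A_{s'}(K_{s'}^*)^\top(P_{s+1}-P_{s'+1})A_{s'}(K_{s'}^*)+C\|\Theta_s-\Theta_{s'}\|_F\,I .
\]
Iterate from $(t+1,t'+1)$ to $(t+j,t'+j)$ and use Lemma~\ref{lem:ric}(b). If $j<L$, the last two steps are terminal, and the final difference is $Q_{t+j}-Q_{t'+j}$. If $j=L$, it has norm at most $\bar p$ and contributes at most $C\rho^{2L}\le CT^{-2}$.

Exchanging $t$ and $t'$ shows that $\|P_{t+1}-P_{t'+1}\|$ is at most $C$ times the bracket in the statement. Since $G_t\succeq\kappa^{-1}I$, the gain is a $C$-Lipschitz function of $(A_t,B_t,R_t,P_{t+1})$ in operator norm. Passing to the Frobenius norm costs a factor $\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
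Apply Lemma~\ref{lem:sens} to the pairs $(t,t^-)$ defining $\cP_L$. For a fixed label and a fixed $i$, the intervals $[t^-+i,t+i]$ have disjoint interiors, so $\sum_t\|\Theta_{t+i}-\Theta_{t^-+i}\|_F\le V$. Summing over $i$ and over labels gives $\cP\le\cP_L\le C\sqrt n(LV+1/T)$. Corollary~\ref{cor:path} now gives the first regret bound.

For the second, consider a piece $I$ on which $\bar\Theta_t=\bar\Theta$. For $t$ with $[t,t+L]\subset I$, put $g_t=\sum_{i=0}^L\rho^{2i}\|\Theta_{t+i}-\bar\Theta\|_F$. Among these steps, choose for each label $j$ one that minimizes $g_t$, and let $U_j$ be its optimal gain. Use zero if there is no such step. For these $t$, Lemma~\ref{lem:sens} gives $\|K_t^*-U_{j(t)}\|_F\le C\sqrt n(g_t+T^{-2})$. By the Cauchy--Schwarz inequality, $\sum_tg_t^2\le C\sum_{t\in I}\|\Theta_t-\bar\Theta\|_F^2$. The remaining steps of $I$ contribute at most $Ld_\cK^2$ to the error. Thus $S(U)\le S$ and $\cE(U)\le\Lambda(S+\sum_t\|\Theta_t-\bar\Theta_t\|_F^2)$. Apply Theorem~\ref{thm:main}.
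\end{proof}

\section{Proof of Theorem~\ref{thm:low} in Section~\ref{sec:main}}\label{app:low}

Put $\tau=\min\{T,\lceil2(T/v)^{4/5}\rceil\}$, with $\tau=T$ if $v=0$. Let $q=\lfloor T/\tau\rfloor\ge T/(2\tau)$ and $\alpha^2=1/(48\sqrt\tau)$. Take $A_t=1/2$, $Q_t=R_t=1$, $K^0_t=0$, and standard Gaussian noise and initial states. For $\sigma\in\{\pm1\}^q$, let $B_t=\sigma_i\alpha$ on the $i$th block of $\tau$ steps, keeping the last sign on any remaining steps.

Both assumptions hold with $\kappa=3$ and $\beta=2$. If $\tau=T$, then $V=0$. Otherwise $V\le2\alpha q\le T\tau^{-5/4}\le v$. Corollary~\ref{cor:model} gives the bound on $\cP$.

At a nonterminal step, $P_t=1+P_{t+1}/(4(1+\alpha^2P_{t+1}))$. So $P_t\in[1,4/3]$, and $P_t$ does not depend on $\sigma$. On block $i$ we have $K_t^*=-\sigma_ik_t$, where $k_t=0$ at terminal steps, and otherwise
\[
k_t=\frac{\alpha P_{t+1}}{2(1+\alpha^2P_{t+1})}\in[0.4\alpha,\alpha].
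\]
Let $\bar\cR$ be the expected regret for uniformly random $\sigma$. We claim that $\bar\cR\ge\alpha^2T/600$. This proves the theorem, since $\tau\le\min\{T,3(T/v)^{4/5}\}$.

We may assume $\bar\cR\le\alpha^2T$. Put $e_t=u_t-K_t^*x_t$. By \eqref{eq:reg}, $\sum_t\E e_t^2\le\alpha^2T$. Since $|A_t(K_t^*)|\le1/2$,
\[
\E x_{t+1}^2\le\tfrac12\E x_t^2+2\alpha^2\E e_t^2+1 .
\]
Summing gives $\sum_t\E x_t^2\le3T$, and hence $\sum_t\E u_t^2\le8\alpha^2T$.

Let $\sigma'$ be $\sigma$ with its $i$th sign reversed. Let $\delta_{\sigma,i}$ be the total variation distance between the laws, under $\sigma$ and $\sigma'$, of the history up to the end of block $i$. By the chain rule, their Kullback--Leibler divergence is at most $2\alpha^2\E_\sigma\sum_{t\in\text{block }i}u_t^2$. Its average over $\sigma$ and $i$ is at most $16\alpha^4T/q\le32\alpha^4\tau$. By the Pinsker and Jensen inequalities, the average of $\delta_{\sigma,i}$ is at most $4\alpha^2\sqrt\tau=1/12$.

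Put $Z_i^\pm=\sum_{t\in\text{block }i}(u_t\pm k_tx_t)^2$ and $z=0.08\alpha^2\tau$. Let $N_i$ count the nonterminal steps of block $i$ with $|x_t|\ge1/2$. Then
\[
Z_i^++Z_i^-\ge2\sum_{t\in\text{block }i}k_t^2x_t^2\ge zN_i/\tau .
\]
The block has at least $\lfloor\tau/2\rfloor\ge\tau/3$ nonterminal steps. Each state is conditionally Gaussian with variance one, so $|x_t|\ge1/2$ with probability at least $1/2$. Hence $\E_\sigma N_i\ge\tau/6$. Since $N_i\le\tau$,
\[
\E_\sigma Z_i^{\sigma_i}+\E_{\sigma'}Z_i^{-\sigma_i}\ge\E_\sigma\big[\min\{Z_i^+,z\}+\min\{Z_i^-,z\}\big]-z\delta_{\sigma,i}\ge z\big(\tfrac16-\delta_{\sigma,i}\big).
\]
Average over $\sigma$ and sum over $i$. By \eqref{eq:reg}, $2\bar\cR\ge qz/12$, and so $\bar\cR\ge\alpha^2T/600$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Azuma--Hoeffding]\label{lem:az}
Let $Y_1,\dots,Y_N$ be martingale differences with $|Y_i|\le y$. Then $|\sum_iY_i|\le y\sqrt{2N\log(2/\delta)}$ with probability at least $1-\delta$.
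\end{lemma}

\begin{lemma}[Multiplicative Chernoff bounds]\label{lem:cher}
Let $Y_1,\dots,Y_N\in[0,y]$ be adapted, and let $\bar Y_i$ be the conditional mean of $Y_i$ given the past. Each of the following holds with probability at least $1-T^{-10}$:
\[
\sum_iY_i\le2\sum_i\bar Y_i+10y\log T,\qquad \sum_i\bar Y_i\le2\sum_iY_i+20y\log T .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp(\sum_i(Y_i-2\bar Y_i)/y)$ and $\exp(\sum_i(\bar Y_i/2-Y_i)/y)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\end{document}
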